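# Efficiency of estimators that see only the noise projector: a sharp threshold for elliptical mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically minimum variance (AMV) bound of subspace-based estimation is attained by an estimator whose weights require more than the sample noise projector. This paper asks how close one function of the projector alone can come to the bound, simultaneously for all source covariances. We consider regular elliptical mixtures with $N$ sensors, $P\ge2$ sources and $L$ real parameters, as the number of snapshots tends to infinity.

Unless the model has a special product structure, every differentiable algorithm has an unbounded worst-case ratio of variance to bound. The same is true of every algorithm that attains the bound at even one source covariance. In contrast, a version of MUSIC in which a determinant replaces the trace has a bounded ratio whenever $d(N-2P+1)\ge L+2$, where $d=1$ for real data and $d=2$ for circular complex data. Under a rank condition on the model, no algorithm has a bounded ratio below this threshold. For a uniform linear array with circular sources, the threshold is $N\ge 5P/2$.

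Finally, for fixed $P$ and $L$, the smallest worst-case ratio is $1+\gamma/N+o(1/N)$ with $\gamma$ explicit, and the determinant algorithm attains it to this order.

**Keywords:** subspace-based algorithm; AMV bound; stochastic Cramér-Rao bound; elliptical distributions; minimax efficiency; determinant criterion

## 1. Introduction

In a noisy linear mixture, the noise subspace depends on the parameter of interest but not on the source covariance or the noise power. Algorithms such as MUSIC [3] remove these nuisance parameters by keeping only the sample noise projector. Abeida and Delmas derived the AMV bound for such algorithms, first for Gaussian data [2] and then for real elliptical (RES), circular complex elliptical (C-CES) and non-circular complex elliptical (NC-CES) data [1]. They proved that it equals the stochastic Cramér-Rao bound (CRB) when the projector comes from the maximum likelihood (ML) estimate of scatter. See [7] for later work on the associated semiparametric bound.

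This equality holds at each value of the nuisance parameters separately. The estimator that attains the bound in [1] uses a weighting matrix estimated from the whole scatter matrix, as do the efficient methods of [5,6]. MUSIC uses no such weights, and it is inefficient for correlated sources [4]. This leaves a question that does not seem to have been asked:

> *If everything except the projector is really discarded, what efficiency can a single algorithm guarantee for all source covariances?*

One might expect that nothing can be guaranteed, since the limit of the projector carries no information on the weights. We prove that this is so for differentiable algorithms, outside a special class of models (Result 1). It is not so in general, because the residual of the projector from the model behaves like a small sample from which the weights can be learned.

Our main result (Result 2) gives, under a rank condition, the exact number of sensors for which this sample suffices, and one algorithm that succeeds whenever any algorithm does. We then find the optimal guarantee exactly when one source is unknown (Result 3), and to first order in $1/N$ for every model (Result 4).

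The proofs pass through a Gaussian regression with unknown error covariance, which contains Zellner's seemingly unrelated regressions [8]. In that setting:

- The determinant criterion is the classical one of Box and Draper [9], and the product structure in Result 1 comes from Kruskal's condition [15].
- Kurata and Kariya [10] bound the loss of Zellner's unrestricted estimator uniformly in the covariance. For direction-of-arrival (DOA) estimation, that estimator is defined only when $N\ge3P$.
- Higher-order expansions at a fixed covariance are given in [11].
- The beta law in Result 3 is familiar from covariance adjustment [12] and adaptive beamforming [13]. First-order minimaxity of the beamforming loss is proved in [14].

To our knowledge, the threshold is new for the Gaussian regression as well.

Section 2 specifies the model and the algorithms, and Section 3 formulates the problem. Section 4 states the results, Section 5 applies them to DOA estimation, and Section 6 concludes. Proofs are in the Appendix.

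The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $d=\dim_{\mathbb R}\mathbb F$. In the real case, $^H$ means transposition. Matrix spaces are treated as real Euclidean spaces with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$ and norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, and $^\#$ denotes the Moore-Penrose inverse. A standard Gaussian matrix $G$ has independent unit-variance entries, circular if complex, so that $\langle X,G\rangle$ has variance $\|X\|^2/d$. TV stands for total variation.

## 2. Data model and subspace-based estimation

### 2.1. General parametric model

The snapshots $y_1,\dots,y_K\in\mathbb F^N$ are independent, with density $(\det\Sigma)^{-d/2}g(y^H\Sigma^{-1}y)$, where

$$\Sigma=A(\theta)R_xA^H(\theta)+\sigma^2I.\tag{1}$$

Here $A(\theta)$ is $N\times P$ with $2\le P<N$, and $\theta$ lies in an open subset of $\mathbb R^L$, $L\ge1$. The nuisance parameter $\eta=(R_x,\sigma^2)$ ranges over all positive definite $R_x$ and all $\sigma^2>0$.

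This covers RES and C-CES data. Stacking real and imaginary parts turns the two NC-CES models of [1] into the real model (1), with dimension $2N$ and rank $P$ or $2P$.

Let $\Pi(\theta)$ be the projector onto the orthogonal complement of the columns of $A(\theta)$. Let $\Pi_K$ be the projector associated with the $N-P$ smallest eigenvalues of a scatter estimate $\Sigma_K$. We assume throughout:

- **(H1)** $A(\cdot)$ is $C^2$ with full column rank, and $\theta\mapsto\Pi(\theta)$ is an embedding.
- **(H2)** $g$ is positive and $C^1$ on $(0,\infty)$, and $\mathbb E[(Qg'(Q)/g(Q))^2]<\infty$, where $Q=y^H\Sigma^{-1}y$.
- **(H3)** $\Sigma_K$ is affine equivariant up to a positive factor. At $\Sigma=I$, the matrix $\sqrt K(N\Sigma_K/\operatorname{tr}\Sigma_K-I)$ converges in law to $\sqrt\vartheta$ times its limit for the sample covariance of Gaussian data, for some $\vartheta>0$.

Condition (H3) holds for $M$-estimates under Maronna's conditions, for Tyler's estimate, and for the sample covariance when fourth moments are finite [1,16].

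### 2.2. Subspace-based algorithms

An *algorithm* is any sequence of measurable maps $\hat\theta_K=\mathrm{alg}_K(\Pi_K)$. It is *differentiable* if it is a single differentiable extension of $\Pi(\theta)\mapsto\theta$, as in [1]. Examples are MUSIC and the unweighted fit

$$\tilde\theta_K=\arg\min_\omega\|\Pi_K-\Pi(\omega)\|.\tag{2}$$

With $\rho_K=\|\Pi_K-\Pi(\tilde\theta_K)\|$, define the *determinant algorithm* by

$$\hat\theta^{\det}_K=\arg\min_{\|\omega-\tilde\theta_K\|\le\rho_K|\log\rho_K|}\ \det\big(A^H(\omega)\Pi_KA(\omega)\big).\tag{3}$$

The MUSIC criterion is the trace of the same matrix. The map (3) depends on $\Pi_K$ only, and uses neither $K$ nor $g$.

## 3. Brief review of the AMV bound and problem formulation

### 3.1. The AMV bound

Fix $\theta_0$ and put $A=A(\theta_0)$ and $n=N-P$. Let the columns of $V$ be an orthonormal basis of the noise subspace. The model enters through the injective map

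$$T(h)=V^H\sum_{l=1}^Lh_l\,\partial_lA(\theta_0),\qquad \mathcal T=T(\mathbb R^L)\subset\mathbb F^{n\times P}.\tag{4}$$

The AMV bound [1, Result 2] is $J^{-1}$, where

$$h^TJh=d\,\|T(h)W^{-1/2}\|^2,\qquad W=\vartheta\sigma^2\big(R_x^{-1}+\sigma^2R_x^{-1}(A^HA)^{-1}R_x^{-1}\big).\tag{5}$$

When $\Sigma_K$ is the ML estimate, $J^{-1}$ is the stochastic CRB [1, Result 3].

As $\eta$ varies, $W$ takes every positive definite value. Indeed, $W=\vartheta(A^HA)^{1/2}(B+B^2)(A^HA)^{1/2}$, where $B=\sigma^2(A^HA)^{-1/2}R_x^{-1}(A^HA)^{-1/2}$ is an arbitrary positive definite matrix.

### 3.2. Problem formulation

To cover non-differentiable algorithms and exclude superefficiency, we use the local asymptotic risk. For $c\in\mathbb R^L$, and with $\theta_K=\theta_0+h/\sqrt K$, let

$$r(c,\eta)=\sup_{b>0}\ \limsup_{K\to\infty}\ \sup_{\|h\|\le b}\ \mathbb E_{\theta_K,\eta}\min\big\{b,\ K[c^T(\hat\theta_K-\theta_K)]^2\big\}.\tag{6}$$

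For a differentiable algorithm, this is the usual asymptotic variance of $c^T\hat\theta_K$. An algorithm *attains the bound at $\eta$* if $r(c,\eta)\le c^TJ^{-1}c$ for all $c$. Its *loss* at $\theta_0$, and the minimax loss, are

$$\Lambda(\mathrm{alg})=\sup_{\eta,\ c\ne0}\frac{r(c,\eta)}{c^TJ^{-1}c},\qquad \Lambda^*=\inf_{\mathrm{alg}}\Lambda(\mathrm{alg}).\tag{7}$$

The limit in $K$ is taken before the supremum over $\eta$. The problem is to decide when $\Lambda^*$ is finite, and to evaluate it.

## 4. Efficiency of projector-based estimators

### 4.1. Limit distribution of the projector

A subspace close to $\operatorname{span}(A)$ equals $\operatorname{span}(A+V\zeta)$ for a unique $\zeta\in\mathbb F^{n\times P}$. Let $Z_K/\sqrt K$ be this coordinate for the kernel of $\Pi_K$. With probability tending to one, $Z_K$ is defined and determines $\Pi_K$.

Convergence in law is not enough to control arbitrary algorithms, so we strengthen it.

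**Lemma 1.** *Under $(\theta_0+h_K/\sqrt K,\eta)$ with $h_K\to h$, the law of $Z_K$ converges in TV to that of*

$$Z=T(h)+E,\qquad E=GW^{1/2},\tag{8}$$

*where $G$ is an $n\times P$ standard Gaussian matrix.*

If $W$ were known, the estimate $h_W(Z)=\arg\min_h\|(Z-T(h))W^{-1/2}\|$ would have covariance $J^{-1}$. Write $\mathcal T_W=\mathcal TW^{-1/2}$. Every linear form in $h$ can be written as

$$c^Th=\langle X,T(h)W^{-1/2}\rangle\ \text{ with }X\in\mathcal T_W,\qquad\text{and then}\quad c^TJ^{-1}c=\|X\|^2/d.\tag{9}$$

### 4.2. Differentiable algorithms

Call the model *decoupled* if $\mathcal TH\subset\mathcal T$ for every Hermitian $H$. Since $P\ge2$, the Hermitian matrices generate $\mathbb F^{P\times P}$ as a real algebra. A model is therefore decoupled exactly when $\mathcal T$ consists of all matrices whose columns lie in a fixed $\mathbb F$-subspace.

**Result 1.** *If the model is decoupled, then (2) attains the bound at every $\eta$. Otherwise, $\Lambda(\mathrm{alg})=\infty$ for every differentiable algorithm, and for every algorithm that attains the bound at some $\eta$.*

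Thus, outside the decoupled case, exact efficiency at one source covariance forces arbitrarily poor efficiency at others.

### 4.3. The threshold for bounded loss

The necessity part of the next result uses the following rank condition.

**(R)** $L<dnP$, and for some $v\in\mathbb F^P$ the map $h\mapsto T(h)v$ from $\mathbb R^L$ to $\mathbb F^n$ is injective or onto.

The inequality excludes only the unstructured model, in which $\mathcal T$ is the whole space. Injectivity means that $\theta$ remains identifiable to first order for fully coherent sources with amplitudes $v$. A model satisfying (R) is not decoupled.

**Result 2.** *Consider the inequality*

$$d\,(N-2P+1)\ \ge\ L+2.\tag{10}$$

*(i) If (10) holds, then $\Lambda(\det)\le C(N,P)<\infty$. The constant does not depend on $A(\cdot)$, $\theta_0$, $g$ or the scatter estimate.*

*(ii) If (10) fails and (R) holds, then $\Lambda^*=\infty$.*

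The bound in (i) is uniform in the array geometry, the source separation, the signal-to-noise ratio and the source correlation.

### 4.4. Value of the minimax loss

Suppose that $h\mapsto T(h)v$ is injective. Write $T(h)v=Fh$, and change parameters linearly so that $\operatorname{Re}(F^HF)=I$. Put

$$M=\operatorname{Re}(F^H\Pi_G^\perp F),$$

where $\Pi_G^\perp$ projects onto the orthogonal complement of the columns of an $n\times(P-1)$ standard Gaussian matrix.

**Result 3.** *If $h\mapsto T(h)v$ is injective and (10) holds, then*

$$\Lambda^*\ \ge\ \|\mathbb E\,M^{-1}\|_2\ \ge\ 1+\frac{P-1}{N-2P+1-2/d}.\tag{11}$$

*If only one column of $A$ depends on $\theta$, then $\Lambda^*=\Lambda(\det)=\|\mathbb E\,M^{-1}\|_2$. If $L=1$, the second inequality in (11) is an equality.*

For general models, let $\xi\in\mathbb F^P$ be standard Gaussian and define

$$\gamma=\sup_{W}\ \max_{X\in\mathcal T_W,\ \|X\|=1}\ \mathbb E\operatorname{dist}^2(X\xi\xi^H,\ \mathcal T_W).\tag{12}$$

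**Result 4.** *We have $0\le\gamma\le(P-1)(1+2/(dP))$. For fixed $P$ and $L$, as $N\to\infty$, uniformly over all models,*

$$\Lambda^*=1+\frac\gamma N+o\Big(\frac1N\Big),\qquad \Lambda(\det)=1+\frac\gamma N+O(N^{-3/2}).\tag{13}$$

The determinant algorithm is therefore minimax to first order for large arrays.

## 5. Illustrations in DOA estimation

Consider a uniform linear array with steering vectors $a(\theta_p)=(1,e^{i\theta_p},\dots,e^{i(N-1)\theta_p})^T$ and $P\ge2$ distinct directions.

**Result 5.**

*(i) For circular sources with all directions unknown, $\Lambda^*<\infty$ if and only if $N\ge5P/2$. For fixed directions, $\Lambda^*=1+(P-1)/N+o(1/N)$.*

*(ii) For circular sources with one unknown direction and $P-1$ known ones, $\Lambda^*=(N-P-1)/(N-2P)$ if $N>2P$, and $\Lambda^*=\infty$ otherwise.*

*(iii) For rectilinear sources with unknown directions and phases, and $N\ge2P$, $\Lambda^*<\infty$ if and only if $N\ge2P+1$.*

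*In all three cases, the determinant algorithm has finite loss whenever $\Lambda^*$ is finite, and every differentiable algorithm has infinite loss.*

For comparison, $N>3P/2$ sensors suffice to identify generic coherent sources [17]. Guaranteeing a fixed fraction of the efficiency from the projector alone takes $P$ more.

In case (i) with two sources, five sensors suffice and four do not. In case (ii) with $N=12$ and $P=3$, the variance of (3) is at most $4/3$ times the bound for every source covariance, and no algorithm can guarantee less.

## 6. Conclusion

The AMV bound describes what the projector achieves when the right weights are supplied. Without them, and under (R), differentiable algorithms guarantee nothing, and a guarantee is possible exactly when (10) holds. The determinant algorithm provides it, and is first-order minimax for large arrays.

These statements are asymptotic in the number of snapshots, and the constant in Result 2(i) is not explicit. The exact value of $\Lambda^*$ at finite $N$ with several unknown sources remains open, as does the threshold for models that violate (R).

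## Appendix A

### Proof of Lemma 1

*Convergence in law.* The coordinate $\zeta$ of the principal subspace is a smooth, scale-invariant function of the scatter matrix. It equals $T(u)+O(\|u\|^2)$ at the matrix (1) with $\theta=\theta_0+u$. Its differential at $u=0$ is $\delta\Sigma\mapsto V^H\,\delta\Sigma\,A(A^HA)^{-1}R_x^{-1}$.

By (H3), $\Sigma_K$ is distributed, up to scale, as $\Sigma^{1/2}(I+\Delta_K/\sqrt K)\Sigma^{1/2}$. Here $\Sigma$ is the true scatter matrix, and the law of $\Delta_K$ does not depend on it. The noise-by-signal block of the limit of $\Delta_K$ is $\sqrt\vartheta$ times a standard Gaussian matrix. The delta method gives $Z_K\to Z$ in law, with $W$ as in (5).

*Convergence in TV.* Let $\Xi$ be independent of the data and uniform on the ball of radius $\varepsilon$ in $\mathbb F^{n\times P}$. Multiply all snapshots by the unitary matrix

$$\exp\big(K^{-1/2}[V\Xi A^\#-(V\Xi A^\#)^H]\big).$$

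By (H2), this moves the law of one snapshot by $O(\varepsilon/\sqrt K)$ in Hellinger distance. It therefore moves the law of the sample by $O(\varepsilon)$ in TV.

By equivariance, $Z_K$ becomes $\Phi_K(Z_K,\Xi)$, where $\Phi_K(z,\Xi)\to z+\Xi$ in $C^1$ on compact sets. Tightness and a change of variables in $\Xi$ show that the TV distance between $\Phi_K(Z_K,\Xi)$ and $Z_K+\Xi$ tends to zero. Since $\Xi$ has a density, $Z_K+\Xi\to Z+\Xi$ in TV. Finally, $Z+\Xi\to Z$ in TV as $\varepsilon\to0$. The triangle inequality completes the proof. □

### Passage to the limit for estimators

The following is a form of Le Cam's representation theorem [18].

**Lemma 2.** *For each parameter $s$, let laws $\mathsf P_{j,s}$ of an observation $Z$ converge in TV to a nondegenerate Gaussian law $\mathsf P_s$. Let $\delta_j$ be randomized estimators that are tight for one value $s_0$. Then there is a randomized estimator $\delta$ such that, along one subsequence, $(Z,\delta_j)\to(Z,\delta)$ in law for every $s$.*

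*Proof.* By TV convergence, we may replace $\mathsf P_{j,s}$ by $\mathsf P_s$. Extract a weak limit under $s_0$, and let $\delta$ be given by its conditional law given $Z$. For other $s$, multiply test functions by $d\mathsf P_s/d\mathsf P_{s_0}$, and approximate this ratio in $L^1$ by bounded continuous functions. □

Apply Lemmas 1 and 2 to $\sqrt K(\hat\theta_K-\theta_0)$, and let $b\to\infty$ in (6). An algorithm whose risk is finite at some $\eta$ then yields an estimator $\delta$ in model (8) such that

$$\mathbb E_{h,W}[c^T(\delta-h)]^2\le r(c,\eta)\le\Lambda(\mathrm{alg})\,c^TJ^{-1}c\qquad\text{for all }h,\eta,c.\tag{14}$$

Multiplying $Z$ on the right by an invertible matrix, or on the left by a unitary one, gives an equivalent problem. We use this freely.

### Proof of Result 1

A differentiable algorithm satisfies $\sqrt K(\hat\theta_K-\theta_0)=\mathcal D(Z_K)+o_p(1)$, where $\mathcal D$ is real-linear and $\mathcal D\circ T$ is the identity. For (2), $\mathcal D=h_{A^HA}$. In a decoupled model, the kernel $\mathcal T^\perp W$ of $h_W$ equals $\mathcal T^\perp$ for every $W$. All the $h_W$ then coincide, which proves the first claim.

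In general, $\mathcal P=T\circ\mathcal D$ is a projection onto $\mathcal T$. By (9), the largest variance ratio at $W$ is the squared operator norm of $X\mapsto\mathcal P(XW^{1/2})W^{-1/2}$.

Take $W=e^{2tH}$ with $H$ Hermitian, and let $\mathcal H$ be the self-adjoint operator $X\mapsto XH$. The map above is $e^{-t\mathcal H}\mathcal Pe^{t\mathcal H}$. In an eigenbasis of $\mathcal H$, its entries are $e^{t(\lambda_j-\lambda_i)}\mathcal P_{ij}$. These are bounded over $t\in\mathbb R$ only if $\mathcal P$ commutes with $\mathcal H$, which implies $\mathcal TH\subset\mathcal T$. Finite loss therefore forces a decoupled model.

Now let an arbitrary algorithm attain the bound at $\eta_0$, with corresponding matrices $W_0$ and $J_0$. Take $\delta$ from (14). On the line $h=tJ_0^{-1}c$, the statistic $c^Th_{W_0}(Z)$ is sufficient and Gaussian, with mean $c^Th$ and variance $c^TJ_0^{-1}c$. A scalar Gaussian observation is admissible for its mean under squared error [19, Ch. 5]. Together with the Rao-Blackwell theorem and strict convexity, this gives $c^T\delta=c^Th_{W_0}(Z)$ almost surely.

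All the laws (8) are mutually absolutely continuous, so $\delta=h_{W_0}(Z)$ under each of them. The preceding argument now applies with $\mathcal D=h_{W_0}$. □

### An integrability lemma

Put $q=d(n-P+1)-L$, so that (10) reads $q\ge2$.

**Lemma 3.** *Let $\mathcal T\subset\mathbb F^{n\times P}$ be any real subspace of dimension $L$, with $q\ge2$. Let $\pi$ be the orthogonal projector onto $\mathcal T^\perp$. For $x\in\mathcal T^\perp$, define*

$$\Omega(x)=\sup\{\|R\|_2:\ \pi R=x,\ \det(R^HR)\le\|x\|^{2P}\}.$$

*Then $\mathbb E\,\Omega^2(\pi G)\le C(n,P)$.*

*Proof.* We use the following fact [20, Chs. 3 and 5], in which $\mathcal H^j$ is Hausdorff measure. Let $Y$ be a semialgebraic set of dimension at most $j$, $j\ge1$, contained in a ball of radius $\rho$. Then $\mathcal H^j(Y)\le C\rho^j$, and for $0<\varepsilon\le\rho$ the set $Y$ can be covered by

$$C\big[\mathcal H^j(Y)\,\varepsilon^{-j}+(\rho/\varepsilon)^{j-1}\big]\tag{15}$$

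balls of radius $\varepsilon$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials. For all the sets below, these are bounded in terms of $(n,P)$. So is every constant $C$.

Since $\Omega$ is homogeneous of degree one, it suffices to bound $\int_{\mathcal B}\Omega^2$, where $\mathcal B$ is the unit ball of $\mathcal T^\perp$.

Let $\mathcal S_j$ be the set of matrices of rank at most $P-j$. Its real dimension is $D_j=d[nP-j(n-P+j)]$. Put $D_0=\dim\mathcal T^\perp=dnP-L$. Since $q\geq2$ implies $n\ge P$,

$$D_0-D_1=q\ge2,\qquad D_{j-1}-D_j=d(n-P+2j-1)\ge3\quad(j\ge2).\tag{16}$$

In particular, $\pi\mathcal S_1$ is a null set, which we discard. For integers $t\ge0$, let $\mathcal S_{1,t}=\{S\in\mathcal S_1:2^t\le\|S\|_2<2^{t+1}\}$.

*Step 1: dyadic decomposition.* Let $x\in\mathcal B$, and let $R$ satisfy the constraints defining $\Omega(x)$, with $2^t\le\|R\|_2<2^{t+1}$. Its singular values $0<s_1\le\dots\le s_P$ have product at most one.

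For $j\ge2$, let $\varepsilon_j$ be the smallest power of two not less than $\min(s_j,1)$. Then $\varepsilon_2\le\dots\le\varepsilon_P=1$ and $s_j>\varepsilon_j/2$. With $\bar\varepsilon=\prod_{j=2}^{P-1}\varepsilon_j$, it follows that

$$s_1\le\varepsilon_1:=\min\big(\varepsilon_2,\ 2^{P-t}/\bar\varepsilon\big).$$

Truncating the singular value decomposition of $R$ gives

$$\operatorname{dist}(x,\pi\mathcal S_{1,t})\le\varepsilon_1,\qquad \operatorname{dist}(x,\pi\mathcal S_j)\le\sqrt P\,\varepsilon_j\quad(2\le j<P).\tag{17}$$

If $s_j>1$, the second inequality holds instead because $0\in\mathcal S_j$ and $\|x\|\le1$.

Let $\mathcal E_{\varepsilon,t}$ be the set of $x\in\mathcal B$ satisfying (17), where $\varepsilon=(\varepsilon_2,\dots,\varepsilon_{P-1})$. Then

$$\int_{\mathcal B}\Omega^2\le\operatorname{vol}\mathcal B+\sum_\varepsilon\sum_{t\ge0}4^{t+1}\operatorname{vol}\mathcal E_{\varepsilon,t}.$$

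*Step 2: covering.* Fix $\varepsilon$. Starting from $\mathcal B$, apply (15) to $\pi\mathcal S_j$ for $j=P-1,\dots,2$ in turn, each time inside the suitably enlarged balls of the previous step. This covers $\bigcup_t\mathcal E_{\varepsilon,t}$ by

$$m_\varepsilon\le C\prod_{j=2}^{P-1}(\varepsilon_{j+1}/\varepsilon_j)^{D_j}$$

balls of radius $C\varepsilon_2$, which do not depend on $t$. By (16), $m_\varepsilon\varepsilon_2^{D_1}\le C\bar\varepsilon^{\,3}$.

Take one such ball, and let $\mathcal B'$ be its enlargement by $2\varepsilon_2$. Put $a_t=\varepsilon_2^{-D_1}\mathcal H^{D_1}(\pi\mathcal S_{1,t}\cap\mathcal B')$. By (15) at scale $\varepsilon_1$, the part of $\mathcal E_{\varepsilon,t}$ in the original ball has volume at most

$$C\varepsilon_1^{D_0}\big[a_t(\varepsilon_2/\varepsilon_1)^{D_1}+(\varepsilon_2/\varepsilon_1)^{D_1-1}\big]=C\varepsilon_1^{q}\,\varepsilon_2^{D_1}\,[a_t+\varepsilon_1/\varepsilon_2].\tag{18}$$

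*Step 3: summation.* The fibres of $\pi$ restricted to $\mathcal S_1$ are algebraic sets of bounded degree, so the finite ones have at most $C$ points. The points with an infinite fibre form a semialgebraic set of dimension less than $D_1$. Hence $\mathcal H^{D_1}$-almost every point belongs to at most $C$ of the sets $\pi\mathcal S_{1,t}$, and $\sum_ta_t\le C$. This is what handles the boundary case $q=2$.

Moreover, $4^t\varepsilon_1^q\le4^t\varepsilon_1^2\le4^P\bar\varepsilon^{-2}$. Since $\varepsilon_2\ge\bar\varepsilon$,

$$\sum_t\varepsilon_1/\varepsilon_2\le\sum_t\min(1,2^{P-t}\bar\varepsilon^{-2})\le C\big(1+\log(1/\bar\varepsilon)\big).$$

Summing (18) over $t$ and over the $m_\varepsilon$ balls gives

$$\sum_t4^t\operatorname{vol}\mathcal E_{\varepsilon,t}\le C\,\bar\varepsilon\,\big(1+\log(1/\bar\varepsilon)\big).$$

The right side is summable over the dyadic vectors $\varepsilon$. □

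### Proof of Result 2(i)

Fix $W$ and apply Lemma 3 to $\mathcal T_W$, with $\pi$ and $\Omega$ defined accordingly.

*The limiting minimizer.* For $z\in\mathbb F^{n\times P}$, consider the minimum $\Psi(z)$ of $\det(R^HR)$ over $R\in z+\mathcal T_W$. The point $x=\pi z$ is feasible, and the arithmetic-geometric mean inequality gives $\det(x^Hx)\le\|x\|^{2P}/4$. For almost every $z$, we have $\Omega(x)<\infty$ and $x\notin\pi\mathcal S_1$, so the minimum is attained and is positive.

The function $\Psi$ is semialgebraic, hence differentiable almost everywhere. At a point of differentiability, every minimizer $R$ satisfies $\nabla\Psi=2\Psi\,R(R^HR)^{-1}$. The matrix $U=R(R^HR)^{-1}$ determines $R=U(U^HU)^{-1}$. The minimizer $\hat R(z)$ is therefore unique almost everywhere, and $\|\hat R(z)\|_2\le\Omega(\pi z)$.

*Convergence of the algorithm.* Work under the sequence of Lemma 1, and write $\omega=\theta_0+u/\sqrt K$. The variable $\sqrt K\rho_K$ has an almost surely positive limit in law. With probability tending to one, the search region in (3) therefore contains any given bounded set of values of $u$, and lies in $\{\|u\|\le\log^2K\}$.

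Since $\Pi_K(A+VZ_K/\sqrt K)=0$, we have, uniformly on this region,

$$\sqrt K\,\Pi_KA(\omega)=V(T(u)-Z_K)+O_p(K^{-1/2}\log^4K).$$

Thus $K^P/\det W$ times the criterion equals $\det(R^HR)+o_p(1)$ uniformly, where $R=(Z_K-T(u))W^{-1/2}$.

Let $x_K=\pi(Z_KW^{-1/2})$. Comparison with $u=h_W(Z_K)$ shows that the selected $R$ satisfies

$$\det(R^HR)\le\|x_K\|^{2P}/4+o_p(1).$$

Hence $\|R\|_2\le\Omega(x_K)$ with probability tending to one. By Lemma 1, this bound is tight.

Every weak limit of the selected $R$ minimizes the limiting criterion, so it equals $\hat R(ZW^{-1/2})=\hat R(G)$. By (9),

$$\Lambda(\det)=\sup_W\ \max_{X\in\mathcal T_W,\ \|X\|=1}\ d\,\mathbb E\langle X,G-\hat R(G)\rangle^2.\tag{19}$$

The expectation is at most $2nP+2P\,\mathbb E\,\Omega^2(\pi G)$, which Lemma 3 bounds uniformly in $W$ and in the model. □

### Proof of Results 2(ii) and 3

Suppose that an algorithm has loss $\Lambda<\infty$, and take $\delta$ from (14). We may assume that $v$ is the first coordinate vector.

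**Injective case.** Write $T(h)=[Fh,\ T'(h)]$ with $\operatorname{Re}(F^HF)=I$. For $\alpha\in\mathbb F^{P-1}$ and $\tau>0$, choose $W$ so that

$$E=[e+G\alpha,\ \tau G],$$

where $e$ and the $n\times(P-1)$ matrix $G$ are independent and standard Gaussian. As $\tau\to\infty$,

$$h^TJh=d\,\big\|[Fh-T'(h)\alpha/\tau,\ T'(h)/\tau]\big\|^2\to d\|h\|^2.$$

After its last $P-1$ columns are divided by $\tau$, the observation converges in TV to $(Fh+G\alpha+e,\ G)$. Lemma 2 gives an estimator in this regression with risk at most $\Lambda\|c\|^2/d$ for all $(h,\alpha)$.

We now use the standard Bayesian argument for random designs (see [21]). Give $(h,\alpha)$ a centred Gaussian prior with covariance $tI$, and let $t\to\infty$. The posterior covariance of $h$ increases to $M^{-1}/d$, and its trace diverges if $M$ is singular. Hence $M$ is almost surely invertible, and

$$\mathbb E\,M^{-1}\le\Lambda I.\tag{20}$$

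*Deduction of Result 3.* We have $(M^{-1})_{11}\ge1/M_{11}$, with equality if $L=1$. The variable $M_{11}$ has the beta law with parameters $d(n-P+1)/2$ and $d(P-1)/2$. Its inverse has the mean displayed on the right of (11).

If only the first column of $A$ depends on $\theta$, then $Z=[z_1,Y]$ with $Y$ free of $h$. The limiting criterion factors as $\det(Y^HY)\,\|\Pi_Y^\perp(z_1-Fu)\|^2$, so its minimizer is the least squares estimate in the regression of $z_1$ on $F$ and $Y$. Let $s^2=1/(W^{-1})_{11}$. Given $Y$, this estimate is unbiased, with covariance $s^2M^{-1}/d$, whereas $J^{-1}=s^2I/d$. Thus $\Lambda(\det)=\|\mathbb E\,M^{-1}\|_2$, which proves Result 3.

*Contradiction when $q\le1$.* If $q<0$, then $M$ is singular by a dimension count. Let $q\in\{0,1\}$. Condition on all columns of $G$ but one, and project onto their orthogonal complement, a copy of $\mathbb F^{n-P+2}$. The remaining column becomes a standard Gaussian vector $\xi$, and $F\mathbb R^L$ becomes a real subspace $\mathcal U$.

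If $\dim\mathcal U<L$, then $M$ is singular. Otherwise $\mathcal U$ has real codimension $q+d$. Take any $\xi'\in\mathbb F\xi$, and decompose it as $\xi'_{\mathcal U}+\xi'_\perp$ along $\mathcal U$ and $\mathcal U^\perp$. Choose $h$ such that $Fh$ projects to $\xi'_{\mathcal U}$. Then $\|h\|\ge\|\xi'_{\mathcal U}\|$ and $h^TMh\le\|\xi'_\perp\|^2$, so

$$\operatorname{tr}M^{-1}\ge\|\xi'_{\mathcal U}\|^2/\|\xi'_\perp\|^2.\tag{21}$$

If $q+d\le2$, take $\xi'=\xi$. The numerator and denominator are independent, and the denominator is a scaled chi-square variable with at most two degrees of freedom. The expectation is therefore infinite.

The remaining case is $d=2$, $q=1$, where $\dim\mathcal U^\perp=3$. The skew form $\langle ia,b\rangle$ is degenerate on a space of odd dimension, so some unit vector $a\in\mathcal U^\perp$ has $ia\in\mathcal U$. Hence $\mathcal U^\perp=\mathbb Ra\oplus\mathcal U_2$, where $\mathcal U_2$ is a real plane orthogonal to $\mathbb Ca$.

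Choose $\xi'=e^{i\varphi}\xi$ such that $a^H\xi'=i|a^H\xi|$. Then $\|\xi'_{\mathcal U}\|\ge|a^H\xi|$. By circularity, $\xi'_\perp$ is isotropic Gaussian on $\mathcal U_2$ and independent of $a^H\xi$. The expectation of (21) is again infinite, which contradicts (20).

**Surjective case.** Let $j$ be the largest integer such that the first $j$ columns of $T(h)$ fill $\mathbb F^{n\times j}$. By (R), $1\le j<P$. The columns $x_i$ of the matrices in $\mathcal T$ then satisfy a relation $\sum_{i\le j+1}\langle a_i,x_i\rangle=0$, in which $a=a_{j+1}$ can be taken to be a unit vector.

Consider the form $c^Th=\langle a,x_1\rangle$. For $\alpha\in\mathbb R$, choose $W$ so that

$$E=[e_1+\alpha\xi,\ e_2,\dots,e_j,\ \tau\xi,\ \tau e_{j+2},\dots,\tau e_P],$$

where $\xi$ and the $e_i$ are independent standard Gaussian vectors. With $z_i$ the columns of $Z$, the statistic

$$\langle a,z_1\rangle-\frac\alpha\tau\sum_{i\le j+1}\langle a_i,z_i\rangle$$

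is unbiased for $c^Th$, and its variance tends to $1/d$ as $\tau\to\infty$. Hence $\limsup c^TJ^{-1}c\le1/d$.

Restrict $h$ to a linear family, indexed by $x\in\mathbb F^n$, in which the first $j$ columns of $T(h)$ are $(x,0,\dots,0)$. Divide the last $P-j$ columns of $Z$ by $\tau$. The TV limit consists of $(x+\alpha\xi+e_1,\ \xi)$ and independent noise free of the parameters. By Lemma 2, $\langle a,x\rangle$ can be estimated in this limit with risk at most $\Lambda/d$ for all $(x,\alpha)$.

Given $\xi$, however, the likelihood is constant in the direction $(x,\alpha)=(\xi,-1)$, and $\langle a,\xi\rangle\ne0$ almost surely. The Bayes risk under Gaussian priors of growing variance therefore diverges. This is a contradiction. □

### Proof of Result 4

Let $\pi$ project onto $\mathcal T_W^\perp$, and put $\Delta=\xi\xi^H-I$. For a unit $X\in\mathcal T_W$, the expectation in (12) is $\mathbb E\|\pi(X\Delta)\|^2$. It is at most

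$$\mathbb E\|X\Delta\|^2-\mathbb E\langle X,X\Delta\rangle^2=P-1+\tfrac2d-\tfrac2d\operatorname{tr}\big[(X^HX)^2\big].$$

Since the trace is at least $1/P$, the bound on $\gamma$ follows.

After a rotation of the rows, we may suppose that the matrices in $\mathcal T$ vanish outside the first $LP$ rows. A subscript 1 denotes these rows, and a subscript 2 denotes the other $m=n-LP$ rows.

**Expansion of $\Lambda(\det)$.** Write $\hat R=\hat R(G)$, $S=G_2^HG_2$ and $\Delta_m=(S-mI)/\sqrt m$. The matrix $\Delta_m$ has the same covariance as $\Delta$. The variables $\|\Delta_m\|$, $\|S\|_2/m$ and $m\|S^{-1}\|_2$ are bounded in each $L^p$ for large $m$. All remainders below are in $L^p$, uniformly in $\mathcal T_W$ and $X$.

We have $\hat R_2=G_2$. Comparing $\hat R$ with $\pi G$ gives

$$1+\frac{\|\hat R_1\|_2^2}{\|S\|_2}\le\frac{\det(\hat R^H\hat R)}{\det S}\le\big(1+\|G_1\|^2\|S^{-1}\|_2\big)^P,$$

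so $\hat R_1=O(1)$. Consequently $m(\hat R^H\hat R)^{-1}=I-\Delta_m/\sqrt m+O(1/m)$.

Stationarity of the criterion means $\langle X,\hat R(\hat R^H\hat R)^{-1}\rangle=0$ for all $X\in\mathcal T_W$. For unit $X$, this yields

$$\langle X,\hat R\rangle=m^{-1/2}\langle X\Delta_m,\hat R\rangle+O(1/m).$$

In particular, $\hat R=\pi G+O(m^{-1/2})$. Substituting this back gives

$$\langle X,\hat R\rangle=m^{-1/2}\langle\pi(X\Delta_m),G\rangle+O(1/m),$$

where the inner product on the right involves only $G_1$, which is independent of $\Delta_m$.

The matrix $\hat R$ is a function of $\pi G$, so it is independent of $\langle X,G\rangle$. Therefore

$$d\,\mathbb E\langle X,G-\hat R\rangle^2=1+\frac1m\mathbb E\|\pi(X\Delta)\|^2+O(m^{-3/2}).$$

With (19), this proves the second expansion in (13).

**Lower bound on $\Lambda^*$.** Take any sequence of models with $n\to\infty$, and algorithms with losses $\Lambda\le\Lambda^*+n^{-2}$. Choose $W$ and $X$ attaining (12) to within $o(1)$, and transform the problem so that this $W$ is $I$. Passing to a subsequence, we may assume that $(\mathcal T,X)$ converges. Let $\pi$ project onto $\mathcal T^\perp$, and let $c^Th=\langle X,T(h)\rangle$.

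*Removing $h$.* This is the Hunt-Stein argument for translations. The error of $c^T\delta$ is $\langle X,E\rangle-\chi(Z)$, where $\chi(Z)=\langle X,Z\rangle-c^T\delta$. Also $Z=\pi E+T(h+h_I(E))$.

Draw $h$ from $\mathcal N(0,tI)$. As $t\to\infty$, the TV distance between $(E,h+h_I(E))$ and $(E,h)$ tends to zero. Apply Lemma 2 to $\chi(\pi E+T(h))$, viewed as a randomized function of $\pi E$. The convergence holds jointly with $E$, because the law of $E$ given $\pi E$ depends continuously on $\pi E$. We obtain a randomized function $f$ of $\pi E$ such that

$$\mathbb E_W(\langle X,E\rangle-f)^2\le\Lambda\,c^TJ^{-1}c\qquad\text{for all }W.$$

Let $Y(W)\in\mathcal T^\perp$ minimize $\|(X+Y)W^{1/2}\|$. Then $\langle X+Y(W),E\rangle$ is independent of $\pi E$, and its variance is $c^TJ^{-1}c\le\|XW^{1/2}\|^2/d$. Hence

$$\mathbb E_W(\langle Y(W),E\rangle+f)^2\le(\Lambda-1)\,\|XW^{1/2}\|^2/d.\tag{22}$$

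The matrix $Y(W)$ vanishes outside the first $LP$ rows and is smooth in $(W,\mathcal T,X)$. It solves $\pi((X+Y)W)=0$, so its differential at $W=I$ is $H\mapsto-\pi(XH)$.

*A prior on $W$.* Let $W^{-1}$ be distributed as the sample covariance of $\nu=\lfloor\sqrt n\rfloor$ standard Gaussian vectors. Then $\mathbb EW\to I$. By conjugacy, given $E$, the matrix $W$ is distributed as $\bar W^{1/2}B^{-1}\bar W^{1/2}$. Here

$$\bar W=\frac{\nu I+E^HE}{\nu+n}\to I\quad\text{in probability},$$

and $B$ is an independent sample covariance of $\nu+n$ standard Gaussian vectors.

Let $W'$ and $W''$ be two conditionally independent draws from this posterior. The prior mean of the left side of (22) is at least

$$\mathbb E\operatorname{Var}\big(\langle Y(W),E\rangle\mid E\big)=\tfrac12\,\mathbb E\langle Y(W')-Y(W''),E\rangle^2.$$

The pair $(\sqrt{n/2}\,(W'-W''),\ E_1)$ converges in law to an independent pair. Its first component is centred Gaussian with the covariance of $\Delta$, and its second is standard Gaussian. By Fatou's lemma, the last display is at least $(\gamma-o(1))/(dn)$.

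With (22), this gives $\Lambda\ge1+(\gamma-o(1))/n$. Since the sequence of models was arbitrary, the bound is uniform. □

### Proof of Result 5

**(i)** Here $d=2$ and $L=P$, so (10) reads $N\ge5P/2$. We have $T(h)=[h_1b_1,\dots,h_Pb_P]$ with $b_p=V^Ha'(\theta_p)$. Confluent Vandermonde matrices are nonsingular, so any $\min(n,P)$ of the $b_p$ are independent over $\mathbb C$. Any $s\le2n$ of the planes $\mathbb Cb_p$ therefore span a real space of dimension at least $s$.

By Rado's theorem [22], a finite family of subspaces has linearly independent representatives if every $s$ of them span dimension at least $s$. Hence, for some $v$, the vectors $v_pb_p$ have real rank $\min(P,2n)$. This proves (R), and Result 2 gives the threshold.

To find $\gamma$, suppose first that the $b_p$ are orthonormal. A unit element of $\mathcal T_W$ is then $X=\sum_px_pb_pw_p^H$, with unit vectors $w_p$ and real $x_p$ such that $\sum x_p^2=1$. We have

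$$\operatorname{dist}^2(X\xi\xi^H,\mathcal T_W)=\sum_px_p^2\,|w_p^H\xi|^2\big(\|\xi\|^2-|w_p^H\xi|^2\big),$$

whose mean is $P-1$ for every $W$.

For fixed distinct directions, summation by parts shows that the steering vectors and their centred derivatives are asymptotically orthogonal after normalization. The Gram matrix of the normalized $b_p$ therefore tends to $I$. Thus $\mathcal T_W$ is obtained from the orthonormal case by left multiplication by a matrix $\Gamma$ that does not depend on $W$ and satisfies $\|\Gamma-I\|_2\to0$. It follows that $\gamma\to P-1$, and Result 4 applies.

**(ii)** Here $d=2$ and $L=1$, and $h\mapsto T(h)v$ is injective when $v$ selects the unknown source. Apply Results 2 and 3.

**(iii)** The real model has dimension $2N$, with $d=1$ and $L=2P$. Condition (10) becomes $2N-2P+1\ge2P+2$, that is, $N\ge2P+1$. For $N\ge2P$, the steering vectors and their derivatives are independent over $\mathbb C$. Hence $h\mapsto T(h)v$ is injective for $v=(1,\dots,1)^T$, and (H1) holds near $\theta_0$. Result 2 applies.

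In each case (R) holds, so Result 1 gives the statement on differentiable algorithms. □
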